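# Rethinking the Convergence of AdaMomentum: Tight Worst-Case Rates from a Noise-Driven Ratchet

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMomentum is the variant of Adam that averages the squared momentum and places the damping term $\epsilon$ inside that average. When the step size and $1-\beta_1$ both decay like $1/\sqrt t$, its mean squared gradient is known to be $O(\log T/\sqrt T)$, provided the step size lies below a threshold that vanishes with $\epsilon$. We determine the worst-case rate under this schedule for every step-size constant and every fixed $\beta_2$, uniformly in $\epsilon\in[0,1]$. We consider smooth nonconvex objectives with bounded gradient and unbiased noise of bounded conditional variance, and we omit bias correction. The rate is $\Theta(T^{-1/6})$ for $T\le\epsilon^{-3/2}$ and $\Theta\big((1+\log(\epsilon^{3/2}T))/\sqrt{\epsilon T}\big)$ afterwards. The lower bound comes from a one-dimensional ratchet that converts noise into height, and an energy inequality shows that no instance does so faster. For $\epsilon=0$ and constant parameters, we also show that the worst-case error floor vanishes as the step size $\alpha\to0$ and $\beta_1\to1$ if and only if $\alpha=o((1-\beta_1)^{3/4})$.

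## 1 Introduction

Nonconvex analyses of normalized momentum methods mostly follow one of two routes. The first treats the momentum as an estimate of the current gradient. Cutkosky and Mehta (2020) use it for normalized SGD, Guo et al. (2021) for Adam-type methods, and Jiang et al. (2025) for Signum (Bernstein et al., 2018). This route needs the step size to be small compared with $1-\beta_1$. The second treats the iterate as a particle with an energy (Maddison et al., 2018). Barakat and Bianchi (2021) give an energy for the Adam ODE, Chen et al. (2024) give one for Lion, and Williamson and Stillfjord (2024) prove almost sure convergence of stochastic Hamiltonian methods.

Wang et al. (2021) introduced AdaMomentum as a modification of Adam (Kingma and Ba, 2015) and analyzed it by the first route. For $1-\beta_{1,t}=1/\sqrt t$ and $\alpha_t=\mu/\sqrt t$, they bound the mean squared gradient by $O(\log T/\sqrt T)$. This is within a logarithm of the oracle lower bound (Arjevani et al., 2023). However, their theorem requires $\mu=O(\epsilon^{3/4})$, while their experiments take $\epsilon$ between $10^{-8}$ and $10^{-16}$. This leaves the following question:

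*What is the true rate of AdaMomentum under this schedule, as a function of both $T$ and $\epsilon$?*

We answer it up to constants, for fixed $\beta_2$ and under smoothness, a bounded true gradient and bounded noise variance. The restriction on $\mu$ can be removed, but the logarithm cannot, and until time $\epsilon^{-3/2}$ the rate is only $T^{-1/6}$ (Theorem 1). For constant parameters and small $\epsilon$, the same tools replace the usual lag term $L\alpha/(1-\beta_1)$ by a smaller one. The new term is tight in an explicit range of step sizes (Theorem 2), and this result also covers Signum.

The lower bounds draw on earlier ideas. Rare large gradients appear in the counterexample of Reddi et al. (2018). Transport by state-dependent noise is the ratchet effect of Büttiker (1987) and Landauer (1988). The closest construction we know is in arXiv:2612.33258, which drives Adam uphill with heavy-tailed noise and spends the height on a later descent. Tao et al. (2026) prove complexity lower bounds for sign methods. Our contribution is a ratchet that needs only finite variance, together with a proof that it climbs at the largest possible rate.

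**Notation.** Operations on vectors are elementwise, $z_+=\max\{z,0\}$, and $0/0=0$. We write $\mathbb E_t$ for expectation given the first $t$ steps. The symbols $\lesssim,\gtrsim,\asymp$ hide constants with the dependence stated in the relevant theorem.

## 2 Algorithm

**Preliminaries.** Put $a_t=1-\beta_{1,t}\in(0,1]$ and fix $\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, AdaMomentum receives $g_t=\nabla f(\theta_{t-1})+\zeta_t$ and sets
$$
m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2+\epsilon,\qquad \theta_t=\theta_{t-1}-\alpha_t\frac{m_t}{\sqrt{v_t}}.
$$
As in the analysis of Wang et al., bias correction is omitted. The case $\beta_2=\epsilon=0$ is Signum.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ satisfies $f(\theta_0)-\inf f\le\Delta$ and $\|\nabla f(\theta)-\nabla f(\theta')\|_1\le L\|\theta-\theta'\|_\infty$ for all $\theta,\theta'$.

**Assumption 2.** $\mathbb E_{t-1}\zeta_t=0$ and $\mathbb E_{t-1}\zeta_{t,i}^2\le\sigma_i^2$, for constants $\sigma_i\geq0$ with $\sum_i\sigma_i\le\sigma$.

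**Assumption 3.** $\|\nabla f(\theta)\|_\infty\le G$ for all $\theta$.

In fixed dimension these are equivalent to the usual Euclidean assumptions. The law of the noise may depend on the past.

**Rescaled dynamics.** Throughout, $\alpha_t=\mu a_t$, where $a_t$ is constant or equal to $1/\sqrt t$. Set
$$
x=\theta/\mu,\quad U(x)=f(\mu x)/\mu,\quad \lambda=L\mu,\quad B=(1-\beta_2)^{-1/2},\quad \rho=B\sqrt\epsilon .
$$
Write $h_t=\nabla f(\theta_{t-1})=\nabla U(x_{t-1})$, $s_t=\sqrt{v_t}$ and $u_t=m_t/s_t$. Then $U$ is $\lambda$-smooth and $x_t=x_{t-1}-a_tu_t$. We say that step $t$ has *duration* $a_t$, and put $\tau_t=\sum_{j\le t}a_j$. Since $v_t$ is a convex combination of $v_{t-1}$ and $m_t^2+\rho^2$,
$$
B^{-1}\sqrt{m_t^2+\rho^2}\le s_t\le\sqrt{\rho^2+\max_{j\le t}m_j^2},\qquad |u_t|\le B.\tag{1}
$$

## 3 Why Is AdaMomentum Slow for Small $\epsilon$?

### 3.1 Noise Adds Energy at a Limited Rate

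Because the same sequence $m_t$ enters the numerator and the denominator, the update has a kinetic energy with no condition linking $\beta_1$ and $\beta_2$. Define
$$
\Phi(s)=\frac{(s-\rho)_+^2}{s},\qquad K_t=\frac{m_tu_t+\Phi(s_t)}2,\qquad r_t=\sqrt{m_t^2+\rho^2}-\rho .
$$

**Lemma 1.** *For every gradient sequence, elementwise,*
$$
a_tg_tu_t\ge K_t-K_{t-1}+\frac{a_t}2m_{t-1}u_{t-1},\qquad K_t\ge r_t,\qquad \sum_{t\le n}r_t\le2B^2\sum_{t\le n}m_tu_t .
$$

We measure the energy added by the noise through
$$
Z_t=K_t-K_{t-1}+\tfrac{a_t}2m_{t-1}u_{t-1}-a_th_tu_t .
$$
Lemma 1 gives $Z_t\le a_t\zeta_tu_t$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\epsilon>0$, then $\sum_i\mathbb EZ_{t,i}\le a_t^2\sigma^2/\sqrt\epsilon$.*
2. *For a deterministic interval $J$ of steps with $A=\sum_{t\in J}a_t\le1$ and $A_2=(\sum_{t\in J}a_t^2)^{1/2}$,*
$$\sum_{t\in J}\sum_i\mathbb EZ_{t,i}\le98B\sigma A_2+18B^2\lambda A^2 .$$

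The second bound is free of $\epsilon$. For constant parameters and blocks of $n$ steps, it limits the energy gained per unit duration to order $\sigma/\sqrt n+L\alpha n$. Balancing these terms gives $(L\alpha\sigma^2)^{1/3}$.

### 3.2 A Ratchet Stores This Energy as Height

Let $d=1$, $p_t=-m_t$ and $F=-U'$. Positive $p_t$ moves the iterate to the right, at speed $p_t/s_t$. Put
$$\bar p_t=(1-a_t)p_{t-1}+a_tF(x_{t-1}).$$
Choosing a conditional law for $p_t$ with mean $\bar p_t$ is the same as choosing unbiased noise $\zeta_t=(\bar p_t-p_t)/a_t$.

The landscape is a row of teeth, each a short descent followed by a longer ascent. On the descent, the oracle brakes the iterate and holds it at rest. Unbiasedness forces an occasional forward kick, which carries the iterate over the ascent.

Fix $N=44B+1$ and $c_0=1/(24(N+7))$. Take $\kappa,\delta\in(0,c_0]$, $M\geq1$ and $P_1\ge\dots\ge P_{M+1}>0$. Put $S=\sqrt{\rho^2+4P_1^2}$, and require
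$$
\kappa S\le\lambda\delta^2,\qquad P_{k+1}\ge(1-\kappa)P_k,\qquad \rho^2+4P_{M+1}^2\ge S^2/4.\tag{2}
$$
Let $\ell_k=\delta P_k/S$ and $\gamma_k=\kappa P_k/\delta$. Let $\varphi$ be the piecewise linear function through
$$(0,0),\ (1,1),\ (2,1),\ (4,-1),\ (N+4,-1),\ (N+5,0).$$
Tooth $k$ has length $(N+5)\ell_k$, and $F=\gamma_k\varphi(z/\ell_k)$ at distance $z$ from its left end. Its *platform* is the part $\ell_k\le z\le2\ell_k$, where $F=\gamma_k$.

Place the teeth consecutively, stopping at the right end of platform $M+1$. Set $F=U=0$ to their left, and let $x_0$ be the left end of platform 1. By (2), $F$ is $\lambda$-Lipschitz. Tooth $k$ raises $U$ by $(N-1)\gamma_k\ell_k$ and dips by at most $2\gamma_k\ell_k$. Hence
$$
U(x_0)\le0,\qquad U\ge-2\gamma_1\ell_1,\qquad U\ge H:=\sum_{k\le M}\gamma_k\ell_k\ \text{ at the right end}.\tag{3}
$$

**Lemma 3.** *Suppose (2) holds, $p_t=0$ for $t\le t_0$, and $a_t\le c_0\delta$ for $t>t_0$. Let $t_k$ be the first time on platform $k+1$, and call $(t_{k-1},t_k]$ stage $k$. There is an unbiased oracle, with at most two outcomes per step, such that:*

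1. *Almost surely $t_M<\infty$, $0\le p_t\le2P_1$ for $t\le t_M$, and $P_{M+1}/2\le p_{t_M}\le P_{M+1}$.*
2. *In stage $k$, $\mathbb E_{t-1}\zeta_t^2\le17BP_k^2/(\delta a_t)$.*
3. *Always $\tau_{t_k}-\tau_{t_0}\ge k\delta$. With probability at least $1/2$, also $\tau_{t_k}-\tau_{t_0}\le8k\delta/\kappa$ for all $k\le M$.*

The three lemmas are proved in Appendix A.

## 4 Convergence Analysis of AdaMomentum

### 4.1 The Inverse Square Root Schedule

**Theorem 1.** *Fix $\mu,L,\sigma,\Delta,G>0$ and $\beta_2\in[0,1)$. Let $a_t=1/\sqrt t$ and $\alpha_t=\mu/\sqrt t$. For every $\epsilon\in[0,1]$ and $T\ge T_0$,*
$$
\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|_2^2\ \asymp\ \frac{1+\log(w^3T)}{w\sqrt T},\qquad w=\max\{\sqrt\epsilon,\ T^{-1/3}\}.
$$
*The supremum is over all dimensions and all instances satisfying Assumptions 1–3, and the lower bound holds with $d=1$. The implied constants and $T_0$ depend only on $\mu,L,\sigma,\Delta,G,\beta_2$.*

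Thus AdaMomentum converges for every $\mu$, even when $\epsilon=0$. For fixed $\epsilon>0$, the rate $\log T/\sqrt T$ is exact on this class, however small $\mu$ is. The best rate that holds uniformly in $\epsilon$ is $T^{-1/6}$. For $\epsilon=10^{-8}$, the two branches meet at $T=10^{12}$.

### 4.2 Constant Parameters

**Theorem 2.** *Let $a_t=a$, $\alpha_t=\alpha$ and $q=(L\alpha\sigma^2)^{1/3}$. There are $c,C>0$, depending only on $\beta_2$, such that the following hold.*

*(a) Under Assumptions 1 and 2, for $T\ge1/a$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|_1\le C\Big(R+\sqrt{L\alpha R/a}\Big),\qquad R=\frac{\Delta}{\alpha T}+L\alpha+q+\sigma\sqrt a+d\sqrt\epsilon .
$$

*(b) Suppose $C\sigma a^{3/2}\le L\alpha\le c\sigma$, $T\ge C/a$, $\sqrt\epsilon\le ca\sigma^2/q$ and $\Delta\ge q^2/L$. Then some one-dimensional instance satisfying Assumptions 1 and 2 has*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|f'(\theta_t)|\ge c\sqrt{L\alpha q/a}=c\,\frac{(L\alpha)^{2/3}\sigma^{1/3}}{\sqrt a}.
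$$

*(c) Part (b) also holds for an oracle with $|\zeta_t|\le\sigma$ almost surely, if $\sigma$ is replaced in its hypotheses, its conclusion and $q$ by any $\sigma'\in(0,c\sigma/\sqrt{\log T}]$.*

In the range of (b), with $d=1$ and $T\ge\Delta/(\alpha q)$, we have $R\asymp q$, so the two bounds match.

For comparison, Cutkosky and Mehta (2020) obtain a bound of order
$$\frac{\Delta}{\alpha T}+\frac{\sigma}{aT}+\sigma\sqrt a+\frac{L\alpha}a .$$
Since $q\le L\alpha/a+\sigma\sqrt a$, the expression in (a) at $\epsilon=0$ is never of larger order. Both have the same optimally tuned order $T^{-1/4}$. However, the earlier bound vanishes only if $\alpha=o(a)$, and the true threshold is larger.

**Corollary 1.** *Fix $\beta_2\in[0,1)$ and $L,\sigma,\Delta>0$, and let $\epsilon=0$. Define the error floor as $\limsup_{T\to\infty}\sup\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|_1$, with the supremum over instances satisfying Assumptions 1 and 2. Along any sequence with $\alpha,a\to0$, the floor tends to zero if and only if $\alpha=o(a^{3/4})$.*

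Part (c) shows that the exponent $1/6$ does not require unbounded noise. With $a=T^{-1/2}$, $\alpha=\mu a$ and $\epsilon=0$, Jensen's inequality gives a mean squared gradient of order at least $T^{-1/6}(\log T)^{-1/3}$.

When $\epsilon>0$, the lower bounds of Theorems 1 and 2(b) also hold in dimension two with a noise law that depends only on the query point. All results of this section are proved in Appendix B.

## 5 Conclusion

For fixed $\beta_2$ and under Assumptions 1–3, we determined the worst-case rate of AdaMomentum's inverse square root schedule, jointly in $T$ and $\epsilon$. The rate is set by how fast noise can add energy, and a ratchet attains that limit.

The hard instances depend on the horizon and the hyperparameters, and we have not optimized the dependence on $\beta_2$. The proof of Wang et al. also uses almost surely bounded stochastic gradients. We do not settle whether the logarithm is necessary under that stronger assumption.

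## Appendix A. Technical Details of Section 3

### A.1 Proof of Lemma 1

Fix a coordinate. Since $m_t=s_tu_t$,
$$
(m_t-m_{t-1})u_t=\tfrac12(m_tu_t-m_{t-1}u_{t-1})+\tfrac12s_{t-1}(u_t-u_{t-1})^2+\tfrac12(s_t-s_{t-1})u_t^2 .
$$
The function $\Phi$ is convex and nondecreasing, with $\Phi'(s)=(1-\rho^2/s^2)_+$. The number $s_t^2$ lies between $s_{t-1}^2$ and $m_t^2+\rho^2$. Hence $u_t^2\ge\Phi'(s_t)$ if $s_t>s_{t-1}$, and $u_t^2\le\Phi'(s_t)$ if $0<s_t<s_{t-1}$. By convexity,
$$(s_t-s_{t-1})u_t^2\ge\Phi(s_t)-\Phi(s_{t-1}).$$
This inequality is trivial if $s_t\in\{0,s_{t-1}\}$. Next, $a_tg_t=m_t-m_{t-1}+a_tm_{t-1}$, and
$$
m_{t-1}u_t\ge\tfrac12m_{t-1}u_{t-1}-\tfrac12s_{t-1}(u_t-u_{t-1})^2 .
$$
Since $a_t\le1$, these relations give the first claim.

For the second claim, if $s_t>\rho$, then $K_t=\frac12\big((m_t^2+\rho^2)/s_t+s_t\big)-\rho\ge r_t$. If $0<s_t\le\rho$, then $K_t\ge m_t^2/(2\rho)\ge r_t$. If $s_t=0$, both sides vanish.

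For the third, let $b=1-\beta_2$, $\chi(z)=\sqrt{z+\rho^2}-\rho$, and $\tilde v_t=\beta_2\tilde v_{t-1}+bm_t^2$ with $\tilde v_0=0$. As $v_t\le\tilde v_t+\rho^2$,
$$\chi(\tilde v_t)-\chi(\beta_2\tilde v_{t-1})\le b\,m_tu_t .$$
Convexity of $z\mapsto\chi(z^2)$ gives $\chi(\beta_2z)\le\sqrt{\beta_2}\,\chi(z)$. Summing and using $1-\sqrt{\beta_2}\ge b/2$, we get $\sum_{t\le n}\chi(\tilde v_t)\le2\sum_{t\le n}m_tu_t$. Finally, concavity of $\chi$ gives $\chi(\tilde v_t)\ge\chi(bm_t^2)\ge br_t$. ∎

### A.2 Proof of Lemma 2

Fix a coordinate $i$ and let $\psi_t(z)=z/\sqrt{\beta_2v_{t-1}+\epsilon+(1-\beta_2)z^2}$. Then $u_t=\psi_t(m_t)$, while $\bar u_t=\psi_t(m_t-a_t\zeta_t)$ is predictable and bounded by $B$.

If $\epsilon>0$, then $\psi_t$ is $\epsilon^{-1/2}$-Lipschitz. Therefore
$$\mathbb EZ_t\le a_t\mathbb E[\zeta_t(u_t-\bar u_t)]\le a_t^2\sigma_i^2/\sqrt\epsilon,$$
which proves part 1.

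For part 2, write $J=\{j+1,\dots,j+n\}$ and $h=h_{j+1}$. Define $y_j=m_j$ and $y_t=(1-a_t)y_{t-1}+a_th$. This sequence is monotone. Let
$$
W=2\max_{t\in J}\Big|\sum_{k=j+1}^ta_k\zeta_k\Big|+\Big(\sum_{t\in J}a_t^2\zeta_t^2\Big)^{1/2}+\sum_{t\in J}a_t|h_t-h|,\qquad V=\max_{t\in J}\Big|\sum_{k=j+1}^ta_k\zeta_k\bar u_k\Big|.
$$
The difference $m_t-y_t$ is a weighted sum of the terms $a_k(\zeta_k+h_k-h)$, with weights in $[0,1]$ that increase with $k$. Abel summation gives $|m_t-y_t|\le W$. Also $|a_t\zeta_t|\le W$. By monotonicity, $I=\{t\in J:|y_t|\le3W\}$ is an interval. We bound $\sum_JZ_t$ pathwise.

*Outside $I$.* Every point $z$ between $m_t-a_t\zeta_t$ and $m_t$ has $|z|>W$, and $0\le\psi_t'(z)\le B/|z|$. Thus
$$\sum_{J\setminus I}a_t\zeta_t(u_t-\bar u_t)\le \frac BW\sum_Ja_t^2\zeta_t^2\le BW.$$
If $W=0$, the left side is zero. Since $J\setminus I$ consists of at most two intervals, $\sum_{J\setminus I}Z_t\le BW+4V$.

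*Inside $I=\{t',\dots,t''\}$.* The first step contributes $Z_{t'}\le BW$. Throughout $I$ we have $|m_t|\le4W$. With all sums over $t'<t\le t''$,
$$
\sum a_t|h|\le|y_{t''}-y_{t'}|+\sum a_t|y_{t-1}|\le9W .
$$
It follows that $\sum a_t|h_tu_t|\le10BW$. Also $\frac12\sum a_tm_{t-1}u_{t-1}\le2BW$. Finally, $s_{t''}\le\max\{s_{t'},\rho+4W\}$ and $\Phi(\rho+4W)\le4W$, so $K_{t''}-K_{t'}\le4BW$.

Altogether, $\sum_JZ_t\le18BW+4V$. Doob's inequality gives
$$\mathbb EV\le2B\sigma_iA_2,\qquad \mathbb EW\le5\sigma_iA_2+\sum_Ja_t\mathbb E|h_t-h|.$$
Sum over coordinates and use $\|h_t-h_{j+1}\|_1\le\lambda BA$. ∎

### A.3 Proof of Lemma 3

As long as all momenta lie in $[0,2P_1]$, (1) and (2) give
$$
\frac{p_t}{s_t}\le\frac{4B\ell_k}\delta\ \text{ if }p_t\le2P_k,\qquad \frac{p_t}{s_t}\ge\frac{\ell_k}{2\delta}\ \text{ if }p_t\ge P_k/2.\tag{4}
$$
In the first case, the step has length at most $\ell_k/8$. We show inductively that stage $k$ starts in the first quarter of platform $k$, with $0\le p\le(1-\kappa)P_k$. This holds for $k=1$.

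*Braking and launch.* Let $D=16BP_k/\delta$ and $p^-=(p_{t-1}-a_tD)_+$. On the platform, $0\le p_{t-1}\le(1-\kappa)P_k$ implies $p^-\le\bar p_t\le P_k$. Draw $p_t\in\{p^-,P_k\}$ with mean $\bar p_t$, and repeat until $p_t=P_k$. We call that step the launch. The conditional variance of $p_t$ is
$$
(\bar p_t-p^-)(P_k-\bar p_t)\le a_t(\gamma_k+D)P_k\le17Ba_tP_k^2/\delta,
$$
which proves part 2.

Each step with $0<p_t<P_k$ lowers $p$ by $a_tD$. These steps therefore have total duration at most $\delta/(16B)$, and by (4) they cover at most $\ell_k/4$. Steps with $p_t=0$ do not move the iterate. So the iterate is still on the platform after the launch.

*Flight.* Now use exact gradients until the next platform is reached. For later use, we allow any launch momentum in $[P_k,(1+\kappa)P_k]$.

The distance to cover is at most $(N+5)\ell_k$. While $p\in[P_k/2,2P_k]$, (4) bounds the elapsed duration, including one further step, by $2(N+6)\delta$. During that time $p$ changes by at most
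$$2(N+6)\delta(\gamma_k+2P_k)\le P_k/4.$$
By induction, $p\in[P_k/2,2P_k]$ throughout the flight.

The steps that start where $F>0$ cover at most $4\ell_k$, so their duration is at most $8\delta$. Those that start where $F=-\gamma_k$ cover at least $(N-1)\ell_k$, so their duration is at least $11\delta$. Since $p_t-p_{t-1}\le a_tF(x_{t-1})$, the arrival momentum is at most
$$(1+\kappa+8\kappa-11\kappa)P_k\le(1-\kappa)P_{k+1}.$$
The last step has length at most $\ell_k/8\le\ell_{k+1}/4$. This closes the induction and proves the lower bound in part 3.

*Duration.* Let $Y_k$ be the total duration of the steps in stage $k$ with $p_{t-1}=p_t=0$. The other steps last at most $2(N+7)\delta\le\delta/\kappa$ in total. From rest, the launch probability is $a_t\kappa/\delta$. Conditionally on earlier stages, therefore, $\Pr(Y_k\ge y)\le e^{-\kappa y/\delta}$. Every stage thus ends almost surely, which completes part 1.

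Under the same conditioning,
$$\mathbb E\exp\Big(\frac{\kappa(\tau_{t_k}-\tau_{t_{k-1}})}{2\delta}\Big)\le2e^{1/2}\le e^2 .$$
Markov's inequality gives $\Pr(\tau_{t_k}-\tau_{t_0}>8k\delta/\kappa)\le e^{-2k}$. These probabilities sum to less than $1/2$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proofs of the Upper Bounds

Define
$$\mathcal E_T=\frac\Delta\mu+\frac{\lambda B^2}2\sum_{t\le T}a_t^2+\sum_{t\le T}\sum_i\mathbb EZ_{t,i}.$$
Smoothness gives $U(x_t)-U(x_{t-1})\le-a_t\langle h_t,u_t\rangle+\lambda B^2a_t^2/2$. Sum this over $t$ and substitute the definition of $Z_t$. By Abel summation, the third inequality of Lemma 1 remains valid with nonincreasing weights. Together with $K_T\ge r_T$, this yields
$$
\mathbb E\Big[U(x_T)-\inf U+\|r_T\|_1+\sum_{t\le T}a_t\|r_{t-1}\|_1\Big]\le4B^2\mathcal E_T.\tag{5}
$$

#### B.1.1 Upper bound in Theorem 1

Let $\Lambda=(1+\log(w^3T))/w$. We first show that $\mathcal E_T\lesssim\Lambda$.

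For $t\le w^{-3}$, split each dyadic range $[2^j,2^{j+1})$ into $O(2^{2j/3})$ blocks of length at most $2^{j/3}$. Each block has $A\le2^{-j/6}$ and $A_2\le2^{-j/3}$. By Lemma 2(2), these steps contribute $O(1/w)$ in total. If there are later steps, then $w=\sqrt\epsilon$, and by Lemma 2(1) they contribute at most $\sigma^2\Lambda$. Finally,
$$\sum_{t\le T}a_t^2\le1+\log(w^3T)+3\log(1/w)\le4\Lambda.$$

It remains to pass from momenta to gradients. Unbiasedness and summation by parts give
$$
\sum_{t\le T}a_t\mathbb E\|h_t\|_2^2=\mathbb E\Big[\langle h_{T+1},m_T\rangle+\sum_{t\le T}\langle h_t-h_{t+1},m_t\rangle+\sum_{t\le T}a_t\langle h_t,m_{t-1}\rangle\Big].
$$
For scalars with $|h|\le G$ and $r=\sqrt{m^2+\rho^2}-\rho$, the two cases $|m|\le\rho$ and $|m|>\rho$ give
$$|hm|\le h^2/2+3(G+\rho)r.$$
Apply this to the first and third terms, and absorb $\frac12\sum a_t\mathbb E\|h_t\|_2^2$ into the left side. Smoothness gives $\|h_{T+1}\|_2^2\le2\lambda(U(x_T)-\inf U)$. For the middle term, (1) gives
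$$
|\langle h_t-h_{t+1},m_t\rangle|\le\lambda a_t\|u_t\|_\infty\|m_t\|_\infty\le2B\lambda a_t\|r_t\|_1 .
$$
Since $a_t\le2a_{t+1}$ and $\rho\le B$, (5) now yields $\sum_{t\le T}a_t\mathbb E\|h_t\|_2^2\lesssim\Lambda$. Use $a_t\ge T^{-1/2}$ and divide by $\sqrt T$. ∎

#### B.1.2 Proof of Theorem 2(a)

Continue the run to time $2T$ with exact gradients. Apply Lemma 2(2) to blocks of length at most $n\le1/a$. Since $\lambda a=L\alpha$,
$$\frac{\mathcal E_{2T}}{aT}\lesssim\frac\Delta{\alpha T}+\frac\sigma{\sqrt n}+L\alpha n .$$
Choose $n$ by clipping $(\sigma/(L\alpha))^{2/3}$ to $[1,1/a]$ and rounding down. As $|m_t|\le r_t+\rho$, (5) gives $\frac1T\sum_{t<2T}\mathbb E\|m_t\|_1\lesssim R$.

We finish with a discrete form of Landau's interpolation inequality. For $j<T$ and any integer $1\le n\le1/a$,
$$
a\sum_{t=j+1}^{j+n}\mathbb E_jh_t=\mathbb E_j\Big[m_{j+n}-m_j+a\sum_{t=j+1}^{j+n}m_{t-1}\Big].
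$$
Here $h_{j+1}$ is known at time $j$, and $\|h_t-h_{j+1}\|_1\le BL\alpha n$. Taking norms and averaging over $j$ gives
$$\frac1T\sum_{j<T}\mathbb E\|h_{j+1}\|_1\lesssim\frac R{an}+L\alpha n .$$
Choose $n=\lfloor\min\{\sqrt{R/(aL\alpha)},1/a\}\rfloor$, which is at least 1. ∎

### B.2 Proofs of the Lower Bounds

#### B.2.1 Lower bound in Theorem 1

Keep $\Lambda$ as above, and note that $1\le\Lambda\lesssim T^{1/3}$. For a small constant $\eta\le1/2$, set
$$
\delta=c_0\sqrt w,\quad\kappa=\min\Big\{c_0,\frac{\lambda c_0^2}{2B}\Big\},\quad P_k=\frac{\eta}{\sqrt{w^{-2}+\kappa^{-1}+k}},\quad M=\big\lfloor\eta\sqrt{T/w}\big\rfloor,\quad t_0=\big\lceil(c_0\delta)^{-2}\big\rceil .
$$
We choose $\eta$ first and then $T_0$.

We have $S\le2Bw$, which gives the first condition in (2). The term $\kappa^{-1}$ in $P_k$ gives the second. For the third, either $w=\sqrt\epsilon$ and $\rho\ge2P_1$, or $w=T^{-1/3}$, in which case $M\le w^{-2}$ and $P_{M+1}^2\ge P_1^2/2$. Also $\gamma_1\le\eta\sqrt w$ and $2\gamma_1\ell_1\le\eta$. We require $\eta\le\min\{G,\Delta/\mu\}$.

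*Waiting.* For $t\le t_0$, return $g_t=0$ with probability $\sigma^2/(\sigma^2+\gamma_1^2)$, and $g_t=-(\sigma^2+\gamma_1^2)/\gamma_1$ otherwise. The mean is $-\gamma_1=f'(\theta_0)$ and the variance is $\sigma^2$. After a nonzero answer, use exact gradients forever. Since $t_0\asymp1/w$, all $t_0$ answers vanish with probability at least $\exp(-t_0\gamma_1^2/\sigma^2)\gtrsim1$.

*Climbing.* Next run the oracle of Lemma 3. Switch to exact gradients after $t_M$, or earlier if its next variance would exceed $\sigma^2$. Assumption 2 then holds on every path.

Recall that $\sqrt t\le\tau_t\le2\sqrt t$. On the event in Lemma 3(3), every step of stage $k$ has
$$\frac1{\delta a_t}\le\frac{2\sqrt{t_0}}\delta+\frac{8k}\kappa\le C_1(w^{-1}+k),$$
with $C_1$ independent of $\eta$. The variance is then at most $17BC_1\eta^2$. For small $\eta$ this is at most $\sigma^2$, so no early switch occurs on that event.

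We work on this event from now on. It gives
$$M\delta/2\le\sqrt{t_M}\le2\sqrt{t_0}+8M\delta/\kappa.$$
Hence $T\lesssim t_M\le T/4$ for small $\eta$ and large $T$. The stored height is
$$
H=\frac\kappa S\sum_{k\le M}P_k^2\gtrsim\frac1w\log\Big(1+\frac{M}{w^{-2}+\kappa^{-1}+1}\Big)\gtrsim\Lambda,
$$
because $Mw^2\gtrsim\sqrt{w^3T}\ge1$.

*Descending.* Choose a constant $G_0\in(0,G]$ with $G_0^2\le\lambda H/2$. For large $T$ we have $\gamma_{M+1}\le(Mw)^{-1/2}\le G_0$. Extend $F$ to the right in three pieces: raise it with slope $\lambda$ to $G_0$, keep it there for a length $H/(2G_0)$, and lower it with slope $\lambda$ to zero, where it stays. The total drop in $U$ is at most $H$. By (3), Assumptions 1 and 3 hold.

After $t_M$, and until the region $F=G_0$ is reached, $p_t$ is a convex combination of $p_{t_M}$ and numbers in $[\gamma_{M+1},G_0]$. Hence $p_t\gtrsim P_{M+1}\gtrsim T^{-1/3}$ and $s_t\lesssim1$. The distance to that region is $O(1)$, so it is reached within $O(T^{5/6})$ further steps, and before time $T/2$.

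All steps after $t_M$ go to the right and have length $O(T^{-1/2})$. The number of times $t<T$ with $|f'(\theta_t)|=G_0$ is therefore at least of order $\min\{T,H\sqrt T\}\gtrsim\Lambda\sqrt T$. This happens with probability bounded below, which proves the claim. ∎

#### B.2.2 Proof of Theorem 2(b)

Here $q^3=\lambda a\sigma^2$. Set
$$
t_0=0,\quad \kappa=c_0,\quad\delta=(17B)^{-1/3}q/\lambda,\quad P_k=P=\lambda\delta^2,\quad M=\lfloor\kappa aT/(32\delta)\rfloor .
$$
We have
$$\delta\asymp\Big(\frac{\sigma a^{3/2}}{L\alpha}\Big)^{2/3},\qquad \frac a\delta\asymp\Big(\frac{L\alpha}\sigma\Big)^{2/3},\qquad P\asymp \frac{a\sigma^2}q.$$
By the choice of $c$ and $C$, we may take $\delta$, $a/\delta$ and $1/(aT)$ as small as needed, and $\rho\le P$. Then $2P\le S\le3P$ and (2) holds. All teeth have $\gamma=\kappa\lambda\delta\asymp q$ and $\ell\in[\delta/3,\delta/2]$, with $\gamma\ge2P$.

The variance bound in Lemma 3 equals $\sigma^2$. With probability at least $1/2$, we have $t_M\le T/4$. Moreover, $aT\lesssim H/\gamma\le aT/64$. Use exact gradients after $t_M$.

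*The descent.* We add ripples to a gentle slope. Let $\Gamma=\sqrt{\lambda\gamma/10}$, so that $\Gamma/\gamma\asymp\delta^{-1/2}$. Extend the last platform to total length $5B$. At distance $z\ge0$ beyond its end, put
$$F=\gamma+\Gamma\sin(\lambda z/\Gamma).$$
Continue for a whole number of periods, of total length between $H/(4\gamma)$ and $H/(2\gamma)$. Then lower $F$ to zero with slope $\lambda$. The function $F$ remains $\lambda$-Lipschitz, and $U$ drops by at most $H/2+O(\gamma)\le H$. By (3), the initial gap of $f$ is at most $2\mu\gamma\ell\le q^2/L$.

On the extended platform, $p_t$ increases from at least $P/2$ towards $\gamma$. By (1), the speed lies in $[1/5,B]$. The iterate therefore reaches the ripples at a time $t'$ with
$$4/a\le t'-t_M\le25B/a+1\le T/4.$$
In particular, $|p_{t'}-\gamma|\le e^{-4}\gamma\le\gamma/10$.

*The ripples do not trap the iterate.* Let $z_t$ be the position of $x_t$ in the coordinate $z$, and define
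$$Y_t=p_t-\gamma+\frac\gamma{10}\cos(\lambda z_t/\Gamma).$$
We claim that $|Y_t|\le\gamma/5$ until the ripples are crossed. This holds at $t'$. Suppose it holds up to time $t-1$. Then $|p_{t-1}-\gamma|\le3\gamma/10$. Every increment of $p$ since $t_M$, including the current one, has size at most $2a\Gamma\le\gamma/5$. Thus $p_t\in[\gamma/2,2\gamma]$.

Iterate, from time $t_M$, the identity
$$v_t-p_t^2=\beta_2(v_{t-1}-p_{t-1}^2)+\beta_2(p_{t-1}^2-p_t^2)+\epsilon.$$
This gives $|v_t-p_t^2|\lesssim P^2+a\Gamma\gamma$, and hence
$$|p_t/s_t-1|\lesssim\delta^2+a/\sqrt\delta.\tag{6}$$
Expanding the cosine to second order, we obtain
$$
Y_t=(1-a)Y_{t-1}+\frac{a\gamma}{10}\cos(\lambda z_{t-1}/\Gamma)+O\big(a\Gamma|p_t/s_t-1|+\lambda a^2\big).
$$
By (6), the error is $O(a\gamma(\delta^{3/2}+a/\delta))$, which is at most $a\gamma/10$. This proves the claim.

By (6) again, all steps on the ripples have length in $[a/2,2a]$. The ripples are therefore crossed before time $T$. On a third of each period we have $F\ge\Gamma/2$, and a period has length of order $\sqrt\delta$, much larger than $a$. So $|f'(\theta_t)|\ge\Gamma/2$ for a number of iterates at least of order $H/(\gamma a)\asymp T$. Finally, $\Gamma\asymp\sqrt{L\alpha q/a}$. ∎

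#### B.2.3 Proof of Theorem 2(c)

Use the preceding landscape with $\sigma'$ in place of $\sigma$, and change only the rule before each launch. If $\bar p_t\ge P$, add no noise. Otherwise draw
$$p_t\in\big\{(\bar p_t-a\sigma)_+,\ \min\{\bar p_t+a\sigma,P\}\big\}$$
with mean $\bar p_t$. Launch when $p_t\ge P$. Then $|\zeta_t|\le\sigma$, and the launch momentum is at most $(1+\kappa)P$.

Consider this Markov chain with $F\equiv\gamma$. Until launch it stays in $[0,2P]$ and has drift at least $a\gamma/2$ per step. Apply optional stopping to $p_t$ and $p_t^2$. From any starting state, the expected duration is at most $4P/\gamma=4\delta/\kappa$, and the expected sum of conditional variances is at most $4P^2$.

A step with $0<p_t<P$ has $|p_t-\bar p_t|=a\sigma$. There are no such steps if $P\le a\sigma$. Otherwise their expected number is at most $4P^2/(a\sigma)^2$. By Markov's inequality and the strong Markov property, their number exceeds $9jP^2/(a\sigma)^2$ with probability at most $2^{-j}$.

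Take $j=\lceil\log_2(8T)\rceil$. Since $P^2=\delta a\sigma'^2/(17B)$, these steps have total duration at most $\delta/(16B)$ when $c$ is small, except with probability $1/(8T)$. If that duration is exceeded, abort and use exact gradients. As $M\le T$, an abort has probability at most $1/8$.

Without an abort, the iterate launches from each platform and the flight analysis of Appendix A.3 applies. The expected duration until completion or abort is at most $5M\delta/\kappa$. Thus $t_M\le T/4$, with no abort, with probability at least $1-5/8-1/8=1/4$. The descent is unchanged. ∎

### B.3 Proof of Corollary 1

If $\alpha=o(a^{3/4})$, apply Theorem 2(a) and let $T\to\infty$. Then $R\lesssim\alpha^{1/3}+\sqrt a\to0$, and $\alpha R/a\lesssim\alpha^{4/3}/a+\alpha/\sqrt a\to0$.

Otherwise $\alpha\gtrsim a^{3/4}$ along a subsequence. The hypotheses of Theorem 2(b) eventually hold there for all large $T$. The floor is then at least of order $\alpha^{2/3}/\sqrt a\gtrsim1$. ∎

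### B.4 Removing the Oracle's Memory

Let $\epsilon>0$, and use the one-dimensional construction with noise level $\sigma/2$. Add a second coordinate on which $f$ does not depend. For each history and each outcome of the first-coordinate noise, let the second-coordinate noise be $\pm\nu$ with equal probability. Here $\nu\in(0,\sigma/2]$ may depend on the history and the outcome. Assumption 2 holds, and the first coordinate evolves as before.

The histories up to time $T$ form a finite tree. Since $\epsilon>0$, the next value of the second coordinate is a strictly monotone function of its noise. Choose the numbers $\nu$ one at a time, starting from the root. By avoiding finitely many values each time, we can ensure that all nodes have distinct second coordinates.

Each reachable query point then identifies its node. Assign to it that node's noise law, and use zero noise elsewhere. The resulting oracle depends only on the query point and fresh randomness, and it produces the same process. ∎
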